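# A Short Proof of the Bahadur Representation for the MCD Estimator of Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum covariance determinant (MCD) estimator of shape was shown by Paindaveine & Van Bever (2014) to be asymptotically linear and normal at elliptical distributions. Their proof rests on the general asymptotic theory of Cator & Lopuhaä (2010, 2012). We give a short proof that assumes no earlier result on the MCD. It covers every retained proportion $\gamma\in(0,1)$, every differentiable scale functional, and every non-increasing radial density that is continuous at the trimming radius and not constant below it. No moments are needed. The idea is to subtract a multiple of Lebesgue measure from the empirical measure. This preserves the form of the equations satisfied by the MCD ellipsoid and makes the displacement of its boundary negligible, so that the equations can be solved without being differentiated.

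*Keywords:* Bahadur representation; elliptical distributions; excess mass; MCD estimators; shape parameters

## 1. Introduction

The minimum covariance determinant (MCD) method of Rousseeuw (1985) is a standard tool of robust multivariate analysis. Given $k$-variate observations $X_1,\dots,X_n$ and $\gamma\in(0,1)$, it selects a subsample whose covariance matrix has the least determinant among all subsamples with at least $h=\lceil n\gamma\rceil$ points. This covariance matrix $\hat\Sigma_\gamma$ is the MCD estimator of scatter. Normalizing it, for instance to have determinant one or trace $k$, gives the MCD estimator of *shape*.

The main result of Paindaveine & Van Bever (2014), their Theorem 4.1, gives a Bahadur representation and a normal limit for this estimator at elliptical distributions. Their influence functions, tests and efficiencies are derived from it. Its proof applies the delta method to an expansion of $\hat\Sigma_\gamma$, and the difficulty lies in that expansion, which draws on three papers. Butler et al. (1993) proved uniqueness of the population MCD. Cator & Lopuhaä (2012) established existence and continuity of the MCD functional, and linearized its estimating equations through empirical process theory. Cator & Lopuhaä (2010) expressed the derivative of these equations by surface integrals, proved it non-singular, and inverted it, thereby confirming the variances found by Croux & Haesbroeck (1999). This theory also covers non-elliptical distributions, which we do not consider. We know of no other proof, however, even in the elliptical case.

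The purpose of this paper is to prove the shape theorem directly from the definition of the MCD, for a non-increasing radial density that is continuous at the trimming radius and not constant below it. (As explained in Section 2, the last two conditions are implicit in the original theorem.) The proof is based on the following observation. The MCD subsample is cut out by an ellipsoid, and it has the same mean and shape as the uniform distribution on that ellipsoid. This property is unaffected if a multiple of Lebesgue measure is subtracted from the empirical measure. We choose the multiple that cancels the density on the boundary of the population ellipsoid. The random ellipsoid may then be replaced by the population one at a negligible cost, and only averages of i.i.d. terms remain.

Thus there is no derivative of the estimating equations to compute or invert, and neither the MCD functional nor a Donsker theorem is needed. Apart from classical limit theorems, the only probabilistic tool is Bernstein's inequality. The signed measure we use is familiar from the excess mass approach of Müller & Sawitzki (1991) and Nolan (1991), where it is maximized over a class of sets. We have not seen it used to linearize the MCD. The auxiliary arguments are classical in spirit and are credited where they occur.

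The paper is organized as follows. Section 2 sets out the notation and the assumption. Section 3 presents the subtraction argument, and Section 4 states the theorem on shape. The proofs are given in Appendices A and B.

## 2. Elliptical densities and shape

Fix $k\ge2$ and $\gamma\in(0,1)$. Write $\mathcal S_k$ for the set of symmetric positive definite $k\times k$ matrices, $I_k$ for the identity, and $\|\cdot\|$ for the Euclidean and operator norms. Square roots of matrices are symmetric. Let $X_1,X_2,\dots$ be i.i.d. with a density proportional to
$$
x\mapsto f\big(\|\Sigma^{-1/2}(x-\theta)\|\big),\qquad \theta\in\mathbb R^k,\quad \Sigma\in\mathcal S_k .
$$
Put $d_i=\|\Sigma^{-1/2}(X_i-\theta)\|$ and $U_i=\Sigma^{-1/2}(X_i-\theta)/d_i$. Then $U_i$ is uniform on the unit sphere and independent of $d_i$. The density of $d_i$ is $\tilde f_k(r)=r^{k-1}f(r)/\mu$, where $\mu=\int_0^\infty r^{k-1}f(r)\,dr$. The *trimming radius* $r_\gamma$ is the $\gamma$-quantile of $d_1$. Let $D_\gamma^{(\ell)}=\mathrm E\big[d_1^\ell\,\mathbb I[d_1\le r_\gamma]\big]$ and
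$$
\beta_\gamma=\frac{(k+2)D_\gamma^{(2)}-r_\gamma^3\tilde f_k(r_\gamma)}{k(k+2)}
=\frac1{k\mu}\int_0^{r_\gamma}r^{k+1}\big(f(r)-f(r_\gamma)\big)\,dr. \tag{1}
$$

**Assumption (A).** The observations are as above, with $f$ non-increasing on $(0,\infty)$, continuous at $r_\gamma$, and not constant on $(0,r_\gamma)$.

The corresponding assumption in Paindaveine & Van Bever (2014) mentions monotonicity only, but their theorem needs the other two conditions as well. The expansion they quote is proved under the standing condition (B) of Cator & Lopuhaä (2010), which requires continuity on a whole neighborhood of $r_\gamma$. Continuity at $r_\gamma$ cannot simply be dropped: at a jump, moving the single value $f(r_\gamma)$ between the one-sided limits preserves monotonicity and the law of the data, but changes $\beta_\gamma$ and hence the asserted limit law. Given continuity, (1) shows that the last condition is equivalent to $\beta_\gamma>0$, and the theorem divides by $\beta_\gamma$.

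A *scale functional* is a differentiable map $S:\mathcal S_k\to(0,\infty)$ such that $S(tM)=tS(M)$ for all $t>0$. The associated shape matrix and its MCD estimator are
$$
V_S=\Sigma/S(\Sigma)\qquad\text{and}\qquad \hat V_{S,\gamma}=\hat\Sigma_\gamma/S(\hat\Sigma_\gamma).
$$
Covariance matrices are computed with the subsample size as divisor, and any measurable choice of minimizing subsample is allowed. We denote by $D_S$ the symmetric matrix for which the differential of $S$ at $V_S$ is $\Delta\mapsto\mathrm{tr}[D_S\Delta]$. Finally, $\mathrm{vec}$ stacks the columns of a matrix, $M^{\otimes2}=M\otimes M$, and the commutation matrix $K_k$ is defined by $K_k\,\mathrm{vec}\,M=\mathrm{vec}\,M'$.

## 3. MCD and excess mass

Affine transformations multiply all covariance determinants by the same factor. We may therefore work with
$$
Y_i=\Sigma^{-1/2}(X_i-\theta)/r_\gamma=d_iU_i/r_\gamma .
$$
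Let $H_n$ be the index set of the MCD subsample, and let $m_n$ and $C_n$ be the mean and covariance matrix of $(Y_i)_{i\in H_n}$. Let $P$ be the law of $Y_1$, $P_n$ the empirical measure of $Y_1,\dots,Y_n$, and $B$ the closed unit ball.

Then $P(B)=\gamma$, and $P$ has a density $g(\|y\|)$ with $g$ non-increasing and continuous at $1$. The level $\tau=g(1)$ is positive, since otherwise $P(B)=1$. With $\lambda$ denoting Lebesgue measure, define the *excess mass measures*
$$
\nu=P-\tau\lambda\qquad\text{and}\qquad \nu_n=P_n-\tau\lambda .
$$
Assumption (A), spherical symmetry and (1) give
$$
\nu(B)=\gamma-\tau\lambda(B)>0,\qquad \int_By\,d\nu=0,\qquad \int_Byy'\,d\nu=bI_k,\quad\text{with } b=\beta_\gamma/r_\gamma^2>0. \tag{2}
$$

An exchange argument (Lemma A.1) shows that the MCD subsample consists of exactly $h$ points. They are the sample points in an ellipsoid $E_n=m_n+A_nB$, where $A_n\in\mathcal S_k$ and $A_n^2$ is proportional to $C_n$. The uniform distribution on $E_n$ has mean $m_n$ and covariance matrix $A_n^2/(k+2)$. Hence the restrictions of $P_n$ and $\lambda$ to $E_n$ are both centered at $m_n$, with central second moments proportional to $A_n^2$. Subtracting gives the exact identities
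$$
\begin{aligned}
\nu_n(E_n)&=h/n-\tau\lambda(B)\det A_n,\\
\int_{E_n}y\,d\nu_n&=\nu_n(E_n)\,m_n,\\
\int_{E_n}yy'\,d\nu_n&=\nu_n(E_n)\,m_nm_n'+\kappa_nA_n^2,
\end{aligned} \tag{3}
$$
for some real $\kappa_n$.

The ellipsoid $E_n$ converges to $B$ (Lemma A.2). Since the density of $\nu$ vanishes on the boundary of $B$, we can replace $E_n$ by $B$ on the left-hand sides of (3), up to a negligible error (Lemma A.3). The three identities then determine the volume, the center and the shape of $E_n$, in that order. This leads to the following result, proved in Appendix A.

**Proposition 3.1.** *Under Assumption (A), there are random variables $t_n$, positive with probability tending to one, such that*
$$
t_nC_n=bI_k+Z_n+o_{\mathrm P}(n^{-1/2}),\qquad\text{where } Z_n=\int_Byy'\,d(P_n-P).
$$

In words, the MCD shape is asymptotically the shape of $\int_Byy'\,d\nu_n$. This also explains the constant $\beta_\gamma$: up to the factor $r_\gamma^2$, it is the marginal second moment of the part of the density lying above the level $\tau$.

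## 4. Asymptotics for the MCD estimator of shape

Let $c_{k,\gamma}=k(k+2)\beta_\gamma^2/D_\gamma^{(4)}$ and
$$
\begin{aligned}
Q_k^{V_S}={}&(I_{k^2}+K_k)V_S^{\otimes2}-2V_S^{\otimes2}(\mathrm{vec}\,D_S)(\mathrm{vec}\,V_S)'\\
&-2(\mathrm{vec}\,V_S)(\mathrm{vec}\,D_S)'V_S^{\otimes2}+2\,\mathrm{tr}[(D_SV_S)^2](\mathrm{vec}\,V_S)(\mathrm{vec}\,V_S)'.
\end{aligned}
$$
Normalization removes the factor $t_n$ in Proposition 3.1, and we recover Theorem 4.1 of Paindaveine & Van Bever (2014). The details are in Appendix B.

**Theorem 4.1.** *Let Assumption (A) hold and let $S$ be a scale functional. Then, as $n\to\infty$,*

*(i) the estimator has the representation*
$$
\begin{aligned}
\sqrt n\,\mathrm{vec}(\hat V_{S,\gamma}-V_S)={}&\frac1{\beta_\gamma\sqrt n}\big[I_{k^2}-(\mathrm{vec}\,V_S)(\mathrm{vec}\,D_S)'\big]\big(V_S^{\otimes2}\big)^{1/2}\\
&\times\sum_{i=1}^nd_i^2\,\mathbb I[d_i\le r_\gamma]\,\mathrm{vec}\Big(U_iU_i'-\frac1kI_k\Big)+o_{\mathrm P}(1);
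\end{aligned}
$$

*(ii) $\sqrt n\,\mathrm{vec}(\hat V_{S,\gamma}-V_S)$ converges in law to the centered normal distribution with covariance matrix $c_{k,\gamma}^{-1}Q_k^{V_S}$.*

## Appendix A

This appendix establishes Proposition 3.1 by way of three lemmas. We write $P\varphi=\int\varphi\,dP$. Every ellipsoid is uniquely of the form $m+AB$ with $A\in\mathcal S_k$, and we put
$$
\mathrm{dist}(m+AB,\tilde m+\tilde AB)=\|m-\tilde m\|+\|A-\tilde A\| .
$$
Almost surely, any $k+1$ observations are affinely independent. We work on this event and take $n$ so large that $h\ge k+1$. The observations are then distinct, and $C_n\in\mathcal S_k$. Let
$$
q_{m,W}(y)=(y-m)'W^{-1}(y-m),\qquad W_n=C_n/(\det C_n)^{1/k},\qquad q_n=q_{m_n,W_n}.
$$
With $\rho_n=\max_{i\in H_n}q_n(Y_i)^{1/2}>0$ and $A_n=\rho_nW_n^{1/2}$, define
$$
E_n=\{q_n\le\rho_n^2\}=m_n+A_nB .
$$

Part (ii) of the first lemma is the separating ellipsoid property; see Butler et al. (1993) and Cator & Lopuhaä (2012, Proposition 4.2). The proof uses the minimal characterization of covariance of Grübel (1988), as in the concentration step of Rousseeuw & Van Driessen (1999).

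**Lemma A.1.** *(i) Let $J\subset\{1,\dots,n\}$ have at least $h$ elements, let $m_J$ be the mean of $(Y_i)_{i\in J}$, and let $q=q_{m,W}$ with $W\in\mathcal S_k$ and $\det W=1$. Then*
$$
\frac1{|J|}\sum_{i\in J}q(Y_i)\ \ge\ q(m_J)+\frac1{|H_n|}\sum_{i\in H_n}q_n(Y_i).
$$
*(ii) We have $|H_n|=h$ and $H_n=\{i\le n:Y_i\in E_n\}$.*

**Proof of Lemma A.1.** (i) The left-hand side equals $q(m_J)+\mathrm{tr}[W^{-1}C_J]$, where $C_J$ is the covariance matrix of $(Y_i)_{i\in J}$. By the arithmetic–geometric mean inequality and the definition of the MCD,
$$
\mathrm{tr}[W^{-1}C_J]\ge k(\det C_J)^{1/k}\ge k(\det C_n)^{1/k}=\mathrm{tr}[W_n^{-1}C_n].
$$
The last quantity is the average of $q_n(Y_i)$ over $H_n$.

(ii) Pick $i\in H_n$ with $q_n(Y_i)=\rho_n^2$, so that $Y_i\ne m_n$. If (ii) fails, we can either delete $i$ from $H_n$ and keep at least $h$ indices, or exchange $i$ for some $j\notin H_n$ with $Y_j\in E_n$. Either operation moves the mean away from $m_n$ without increasing the average of $q_n$. This contradicts (i) with $q=q_n$. □

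The second lemma is the consistency of the MCD, a result that goes back to Butler et al. (1993). Our proof compares sets of equal volume, as in the bathtub principle (Lieb & Loss, 2001) and in the work of Davies (1987) on S-estimators.

**Lemma A.2.** *Under Assumption (A), $\mathrm{dist}(E_n,B)\to0$ almost surely.*

**Proof of Lemma A.2.** Almost surely, $P_n\to P$ weakly (Varadarajan, 1958). Fix such a realization. The extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) gives the following, along any subsequence:

(∗) If the Borel functions $\varphi_n$ are uniformly bounded and, for almost every $y$, $\varphi_n(y_n)\to\varphi(y)$ whenever $y_n\to y$, then $P_n\varphi_n\to P\varphi$.

Let $J_n$ index the $h$ observations closest to the origin. Lemma A.1 with $q(y)=\|y\|^2$ yields
$$
P_n(1-q_n)_+\ge\frac1n\sum_{i\in H_n}\big(1-q_n(Y_i)\big)\ge\frac1n\sum_{i\in J_n}\big(1-\|Y_i\|^2\big)\longrightarrow P(1-\|y\|^2)_+>0. \tag{A.1}
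$$
For the limit, note that $J_n$ and $\{i\le n:Y_i\in B\}$ are nested and both have $\gamma n+o(n)$ elements. The corresponding points eventually lie in $2B$, since $P(2B)>\gamma$.

*The sequence $(m_n,W_n)$ is bounded.* Suppose that $\|W_n\|\to\infty$ along a subsequence. As $\det W_n=1$, the least eigenvalue $w_n$ of $W_n$ tends to zero. With $u_n$ a corresponding unit eigenvector, $q_n(y)\ge(u_n'y-u_n'm_n)^2/w_n$. Extract further so that $u_n\to u$ and $u_n'm_n\to t\in[-\infty,\infty]$. Then $q_n(y_n)\to\infty$ whenever $y_n\to y$ and $u'y\ne t$. If instead $W_n$ stays bounded and $\|m_n\|\to\infty$ along a subsequence, the same holds for every $y$. In both cases (∗) gives $P_n(1-q_n)_+\to0$, contrary to (A.1).

*Its only limit point is $(0,I_k)$.* Let $(m,W)$ be a limit point, so that $\det W=1$ and $W\in\mathcal S_k$. Put $q=q_{m,W}$ and $G_s=\{q\le s^2\}$. By (∗) and (A.1),
$$
\int_0^12s\big(P(sB)-P(G_s)\big)\,ds=P(1-\|y\|^2)_+-P(1-q)_+\le0. \tag{A.2}
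$$
Since $sB$ and $G_s$ have the same volume, for every constant $t$ we have
$$
P(sB)-P(G_s)=\int_{sB\setminus G_s}\big(g(\|y\|)-t\big)\,dy+\int_{G_s\setminus sB}\big(t-g(\|y\|)\big)\,dy. \tag{A.3}
$$
Taking $t=g(s)$ shows that this difference is nonnegative. It is continuous in $s$, so by (A.2) it vanishes on $(0,1]$. Now take $t=\tau$ and $s=\sup\{r:g(r)>\tau\}$, which lies in $(0,1]$ by Assumption (A). The first integrand in (A.3) is then positive in the interior of $sB$, and the second is nonnegative. Hence $\lambda(sB\setminus G_s)=0$. The two ellipsoids have the same volume, so they coincide, which means that $(m,W)=(0,I_k)$.

*Finally, $\rho_n\to1$.* If $\rho_n\to\rho\in[0,\infty]$ along a subsequence, then (∗) gives $\gamma=\lim P_n(E_n)=P(\|y\|\le\rho)$. Since $g$ is positive near $1$, this forces $\rho=1$. □

The third lemma says that moving the boundary has no first-order effect on integrals with respect to $\nu_n$. Its random part is handled by a grid and Bernstein's inequality, as in Bahadur (1966).

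**Lemma A.3.** *Let Assumption (A) hold and let $p$ be a polynomial. Almost surely, for every sequence of ellipsoids $G_n$ with $\delta_n=\mathrm{dist}(G_n,B)\to0$,*
$$
\int_{G_n}p\,d\nu_n=\int_Bp\,d\nu_n+o(\delta_n+n^{-1/2}).
$$

**Proof of Lemma A.3.** We may assume that $|p|\le1$ on $2B$. Let $\mathcal F$ be the set of ellipsoids within distance $1/8$ of $B$. For $F=m+AB\in\mathcal F$ and $0\le\eta\le1/8$, define
$$
F_\pm=m+(1\pm2\eta)AB\qquad\text{and}\qquad F^\eta=F_+\setminus F_- .
$$
The support function of $F$ at a unit vector $u$ is $u'm+\|Au\|$, and $\|Au\|\ge1/2$. Comparing support functions shows that $F_-\subset G\subset F_+$ for every ellipsoid $G$ with $\mathrm{dist}(G,F)\le\eta$. For such $G$, therefore,
$$
|\mathbb I_G-\mathbb I_F|\le\mathbb I_{F^\eta},\qquad \lambda(F^\eta)+P(F^\eta)=O(\eta), \tag{A.4}
$$
uniformly in $F\in\mathcal F$. The bound on $P(F^\eta)$ holds because $F^\eta\subset\{1/2\le\|y\|\le2\}$, where the density is at most $g(1/2)$.

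Write $\nu_n=\nu+(P_n-P)$. On the shell $B^{\delta_n}$, the density $g(\|y\|)-\tau$ of $\nu$ tends uniformly to zero. Thus (A.4) gives $\int p\,(\mathbb I_{G_n}-\mathbb I_B)\,d\nu=o(\delta_n)$.

It remains to treat $P_n-P$. For a fixed function $\psi$ with $|\psi|\le1$, Bernstein's inequality gives
$$
\Pr\big[|(P_n-P)\psi|>t\big]\le2\exp\Big(-\frac{nt^2}{2P|\psi|+4t/3}\Big),\qquad t>0.
$$
Consequently,
$$
|(P_n-P)\psi|\le n^{-1/8}\big(P|\psi|+n^{-1/2}\big) \tag{A.5}
$$
except with probability at most $2\exp(-n^{1/4}/4)$. The parameter set of $\mathcal F$ is bounded and finite-dimensional, so $\mathcal F$ contains a $(1/n)$-net $\mathcal F_n$ of size polynomial in $n$. By the union bound and the Borel–Cantelli lemma, almost surely for all large $n$, (A.5) holds for all the functions $p\,(\mathbb I_F-\mathbb I_B)$ and $\mathbb I_{F^{1/n}}$ with $F\in\mathcal F_n$.

For large $n$, choose $F\in\mathcal F_n$ within $1/n$ of $G_n$. By (A.4) and (A.5),
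$$
\begin{aligned}
\big|(P_n-P)[p\,(\mathbb I_{G_n}-\mathbb I_B)]\big|
&\le\big|(P_n-P)[p\,(\mathbb I_F-\mathbb I_B)]\big|+(P_n+P)(F^{1/n})\\
&=O\big(n^{-1/8}(\delta_n+n^{-1/2})\big)+O(n^{-5/8}),
\end{aligned}
$$
which is $o(\delta_n+n^{-1/2})$. □

We are now ready to solve the equations (3).

**Proof of Proposition 3.1.** Let $\delta_n=\|m_n\|+\|A_n-I_k\|$ and $\varepsilon_n=\delta_n+n^{-1/2}$. Both tend to zero almost surely by Lemma A.2. Write $R_n$ for any term whose norm is $O_{\mathrm P}(n^{-1/2})+o_{\mathrm P}(\varepsilon_n)$. Apply Lemma A.3 to $E_n$ and to the monomials of degree at most two. Together with (2) and the central limit theorem, this gives
$$
\nu_n(E_n)=\gamma-\tau\lambda(B)+R_n,\qquad\int_{E_n}y\,d\nu_n=R_n,\qquad\int_{E_n}yy'\,d\nu_n=bI_k+Z_n+o_{\mathrm P}(\varepsilon_n),
$$
with $Z_n=O_{\mathrm P}(n^{-1/2})$. Compare these with the three identities in (3). Since $\tau>0$, $\nu_n(E_n)\to\nu(B)>0$, and $\|m_n\|^2=o_{\mathrm P}(\varepsilon_n)$, we obtain
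$$
\det A_n=1+R_n,\qquad m_n=R_n,\qquad\kappa_nA_n^2=bI_k+Z_n+o_{\mathrm P}(\varepsilon_n). \tag{A.6}
$$

As $A_n\to I_k$, the last relation shows that $\kappa_n\to b>0$ in probability. Taking determinants in it gives $\kappa_n^k=b^k+R_n$, hence $\kappa_n=b+R_n$ and $A_n^2=I_k+R_n$. Since $A_n$ is positive definite, $\|A_n-I_k\|\le\|A_n^2-I_k\|$. Therefore $\delta_n=R_n$, that is,
$$
\varepsilon_n=O_{\mathrm P}(n^{-1/2})+o_{\mathrm P}(1)\,\varepsilon_n .
$$
It follows that $\varepsilon_n=O_{\mathrm P}(n^{-1/2})$. Because $A_n^2$ is a positive multiple of $C_n$, the last relation in (A.6) is the claim. □

## Appendix B

What remains is an application of the delta method, as in Paindaveine & Van Bever (2014).

**Proof of Theorem 4.1.** (i) Write $V=V_S$, $D=D_S$ and $N(M)=M/S(M)$. The map $N$ is invariant under positive rescaling, and $\hat\Sigma_\gamma$ is a positive multiple of $V^{1/2}C_nV^{1/2}$. By Proposition 3.1, with probability tending to one,
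$$
\hat V_{S,\gamma}=N\big(V+b^{-1}V^{1/2}Z_nV^{1/2}+o_{\mathrm P}(n^{-1/2})\big).
$$
Since $S(V)=1$, the differential of $N$ at $V$ is $\Delta\mapsto\Delta-\mathrm{tr}[D\Delta]V$. In vectorized form it is $L=I_{k^2}-(\mathrm{vec}\,V)(\mathrm{vec}\,D)'$. With $T=L(V^{\otimes2})^{1/2}$, we get
$$
\mathrm{vec}(\hat V_{S,\gamma}-V)=T\,\mathrm{vec}(Z_n/b)+o_{\mathrm P}(n^{-1/2}).
$$
Differentiating $N(tV)=V$ at $t=1$ shows that $T\,\mathrm{vec}\,I_k=L\,\mathrm{vec}\,V=0$. Since $Y_i=d_iU_i/r_\gamma$ and $b=\beta_\gamma/r_\gamma^2$, the matrix $Z_n/b$ differs from
$$
\frac1{n\beta_\gamma}\sum_{i=1}^nd_i^2\,\mathbb I[d_i\le r_\gamma]\Big(U_iU_i'-\frac1kI_k\Big)
$$
by a multiple of $I_k$. This proves (i).

(ii) The summands in (i) are i.i.d., bounded and centered, so the central limit theorem applies. The fourth moments of the uniform distribution on the sphere are
$$
\mathrm E\big[\mathrm{vec}(U_1U_1')\,\mathrm{vec}(U_1U_1')'\big]=\frac{I_{k^2}+K_k+(\mathrm{vec}\,I_k)(\mathrm{vec}\,I_k)'}{k(k+2)} .
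$$
Now $d_1$ and $U_1$ are independent, $T\,\mathrm{vec}\,I_k=0$, and $K_k$ commutes with $(V^{\otimes2})^{1/2}$. The limiting covariance matrix is therefore
$$
\frac{D_\gamma^{(4)}}{k(k+2)\beta_\gamma^2}\,T(I_{k^2}+K_k)T'=c_{k,\gamma}^{-1}\,L(I_{k^2}+K_k)V^{\otimes2}L' .
$$
Expanding the product, with $K_k\,\mathrm{vec}\,D=\mathrm{vec}\,D$ and $(\mathrm{vec}\,D)'V^{\otimes2}\,\mathrm{vec}\,D=\mathrm{tr}[(DV)^2]$, gives $c_{k,\gamma}^{-1}Q_k^{V_S}$. □
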